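\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\half}{\tfrac12}
\newcommand{\rs}{r_{\mathrm{sp}}}
\newcommand{\rt}{r_{\mathrm{th}}}
\newcommand{\Mc}{M_{\mathrm c}}
\title{Mixed spherical spin glasses with $r$-spin ferromagnetism:\\
exact thresholds for a glassy ferromagnet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the statics of a spherical spin glass, given by any finite
mixture $\xi$ of $p$-spin interactions with some $p\geqslant3$, to which
an $r$-spin ferromagnetic interaction is added. We prove that a
magnetized local minimum of the free energy can break replica symmetry,
at some temperature and coupling, if and only if $r<1+\xi''(1)/\xi'(1)$.
A magnetized global minimum can do so if and only if
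$r<(\xi''(1)-\xi'(1))/(E_0\sqrt{\xi''(1)}-\xi'(1))$, where $E_0$ is the
ground state energy of the spin glass alone. No assumption is made on the
pattern of symmetry breaking. For the pure $p$-spin model the first
threshold is $p$, whereas the second grows only as $p/\sqrt{\ln p}$.
\end{abstract}

\section{Introduction}

Spherical spin glasses \cite{cs} are a convenient setting for the
competition between glassiness and order, since (i)~their free energy is
given by an explicit convex variational problem, (ii)~this formula is a
theorem \cite{tal,chen,chensen,jt}, and (iii)~mixing interactions of
different orders produces one-step, multi-step and full replica symmetry
breaking (RSB) within one family.

A two-spin ferromagnetic term was added to the pure $p$-spin model in
\cite{hsn}, and an $r$-spin term by Gillin and Sherrington \cite{gs}.
Using a one-step replica calculation, the latter found a glassy
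ferromagnet for $r<p$ and only a replica symmetric (RS) one for
$r\geqslant p$. Ising spins behave differently \cite{gns}. Crisanti and
Leuzzi \cite{cl} reduced the mixed spherical model to one in a
self-induced field and drew phase diagrams for several mixtures. Ros,
Ben Arous, Biroli and Cammarota \cite{ros} treated the pure model at zero
temperature by replicas, and located numerically the pairs $(p,r)$ for
which the magnetized ground state can be glassy. Rigorous work on the
pure model includes the ground state for $r=p$ \cite{jlm} and the mean
number of critical points for general $r$ \cite{abl}.

In this paper we ask what replaces the rule $r<p$ when the disorder has
no single order $p$. The glassy region of the phase diagram then depends
in a complicated way on the mixture, and so does the form of the order
parameter inside it. Nevertheless the answer is given, for every finite
mixture containing some $p\geqslant3$, by two numbers:
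\begin{equation}
\rs=1+\frac{\xi''(1)}{\xi'(1)}\,,\qquad
\rt=\frac{\xi''(1)-\xi'(1)}{E_0\sqrt{\xi''(1)}-\xi'(1)}\,.
\label{thresholds}
\end{equation}
A locally stable glassy ferromagnet occurs somewhere in the phase diagram
exactly when $r<\rs$, and a thermodynamically preferred one exactly when
$r<\rt$ (Theorems~\ref{thm:sp} and~\ref{thm:th}). Both numbers can be
guessed from the point at which the RS solution becomes unstable at zero
temperature; for the pure model this is the point examined in
\cite{ros}. The main work is to show that no other temperature,
magnetization or kind of RSB does better.

\section{The model}

The spins $\phi_1,\dots,\phi_N$ are real, with $\sum_i\phi_i^2=N$, and the
Hamiltonian is
\begin{equation}
{\cal H}={\cal H}_0(\phi)-\frac{NJ_0}{r}M^r,\qquad
M=\frac1N\sum_i\phi_i\,,
\label{ham}
\end{equation}
with $J_0>0$ and $r\geqslant1$. Here ${\cal H}_0$ is a centred Gaussian
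field with covariance $N\xi(\phi\cdot\phi'/N)$, and
\[
\xi(q)=\half\sum_{p\geqslant2}J_p^2\,q^p
\]
is a polynomial of degree at least three. The model is \emph{pure} if
only one $J_p$ is non-zero, which is the case of \cite{gs}. We write
$E_0=-\lim_N N^{-1}\min{\cal H}_0$ and
\[
\nu(q)=\frac{q\,\xi''(q)}{\xi'(q)}\,,\qquad \nu_1=\nu(1).
\]
Since $\nu(q)$ is the mean of $p-1$ under weights proportional to
$pJ_p^2q^{p}$, it exceeds $1$ for $q>0$. It is constant for a pure model
and strictly increasing otherwise.

Let $f_0(M)$ be the limiting free energy per spin of ${\cal H}_0$ at
temperature $T\geqslant0$ with the magnetization constrained to be $M$,
the whole sphere being given unit measure. As in
\cite{gs,comment}, the phases are read off from
\[
f(M)=f_0(M)-J_0M^r/r,\qquad 0\leqslant M<1 .
\]
We allow real $r$. For integer $r$, negative magnetizations give mirror
images if $r$ is even and no minima if $r$ is odd.

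A \emph{ferromagnet} is a local minimum of $f$ at some $M>0$. It is
\emph{thermodynamic} if it is a global minimum, and \emph{glassy} if the
constrained system breaks replica symmetry in the sense recalled below.
The first notion corresponds to the static spinodal lines of \cite{gs}
and the second to the thermodynamic lines.

\section{Replica theory}

\subsection{The constrained free energy}

Put $t=M^2$ and $e(t)=-f_0(M)$. For $T>0$, a \emph{profile} on $[t,1]$ is a
function $\chi(q)=T^{-1}\int_q^1x(s)\,ds$, where $x$ is the distribution
function of a probability measure with compact support $S\subset[t,1)$.
For $T=0$ it is a continuous, positive, concave, non-increasing function.
In that case $S$ consists of the point $1$ and the support of the measure
$-\chi''$, with $\chi$ continued as a constant to the left of $t$.

The configurations of magnetization $M$ form a sphere of relative volume
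$(1-t)^{N/2+O(1)}$. On it ${\cal H}_0$ is, up to a random constant of order
$\sqrt N$, a spherical spin glass with mixture $\xi(t+(1-t)u)-\xi(t)$.
The linear term of this mixture is equivalent, by rotation, to a uniform
field. With $q=t+(1-t)u$, the Crisanti--Sommers formula (\cite{tal,chen}
for $T>0$, \cite[Theorem~1]{chensen} and \cite{jt} for $T=0$) reads
\begin{equation}
e(t)=\min_\chi{\cal P}_t(\chi),\qquad
2{\cal P}_t(\chi)=\xi'(t)\chi(t)+\int_t^1\Big(\xi''\chi+\frac1\chi-\frac
T{1-q}\Big)dq+T\ln(1-t).
\label{CS}
\end{equation}
The minimizer is unique. By \cite[Proposition~2.1]{tal} and
\cite[Theorem~2]{chensen}, a profile is the minimizer if and only if there
is a function $\Gamma$ such that
\begin{equation}
\Gamma'(q)=\int_t^q\frac{ds}{\chi(s)^2}-\xi'(q),\qquad
\Gamma\geqslant0,\qquad\Gamma=0\text{ on }S,
\label{opt}
\end{equation}
and, when $T=0$, also $\Gamma'(1)=0$. We call $t$ (or $M$) \emph{glassy}
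if $S$ has more than one point. We shall also use the fact that
$e(t)$ is at most its value at $T=0$ and tends to it as $T\to0$.

Let $t>0$. A \emph{contact} is a point where $\Gamma=\Gamma'=0$. Since
$\Gamma'(t)<0$ we have $\Gamma(t)>0$, so every point of $S$ is a contact.
Write $a=\min S$ and $\chi_0=\chi(t)$. The profile is constant on $[t,a]$,
and $\Gamma'(a)=0$, $\Gamma''(a)\geqslant0$ give
\begin{equation}
t=a-\chi_0^2\,\xi'(a),\qquad\lambda:=1-\chi_0^2\,\xi''(a)\geqslant0 .
\label{first}
\end{equation}
The quantity $\lambda$ is proportional to the replicon eigenvalue at the
smallest overlap.

\subsection{Reduction to zero temperature}

For $0\leqslant t<b\leqslant1$ define
\[
E(t,b)=\half\min_\chi\Big[\xi'(t)\chi(t)+\int_t^b\Big(\xi''\chi+\frac1\chi\Big)dq\Big],
\]
the minimum being over zero temperature profiles on $[t,b]$. This is
$e(t/b)$ at $T=0$ for the mixture $\xi(b\,\cdot)$, so whatever we prove
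about $e$ applies also to $E(\cdot,b)$. Note that $E_0=E(0,1)$. The best
constant profile gives
\begin{equation}
E(t,b)\leqslant\sqrt{(b-t)\xi'(b)},\quad\text{with equality iff}\quad
t\geqslant t_*(b):=b-\frac{\xi'(b)}{\xi''(b)}\,.
\label{RS}
\end{equation}
Indeed for a constant profile $\Gamma''$ is decreasing, so that
(\ref{opt}) reduces to $\Gamma''(b)\geqslant0$. The function $t_*$
increases from $t_*(0+)=0$, with $t_*'=\xi'\xi'''/\xi''^2>0$.

The following lemma is a variational counterpart of Subag's TAP
representation \cite{subag}.

\begin{lemma}\label{lem:cut}
Let $b$ be a contact of the minimizer $\chi$ for $e(t)$. Then the
restriction of $\chi$ to $[t,b]$ is the minimizer for $E(t,b)$, and
\[
e(t')-e(t)\geqslant E(t',b)-E(t,b)\qquad(0\leqslant t'<b).
\]
\end{lemma}

\begin{proof}
The restriction satisfies (\ref{opt}) with the same $\Gamma$. Let
$\tilde\chi$ be the minimizer for $e(t')$. Then ${\cal P}_{t'}(\tilde\chi)$
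is the sum of the functional defining $E(t',b)$ and of
${\cal P}_b(\tilde\chi)-\half\xi'(b)\tilde\chi(b)$, and similarly for
${\cal P}_t(\chi)$. By convexity of $1/\chi$, twice the difference between
these second parts is at least
\[
\int_b^1(\xi''-\chi^{-2})(\tilde\chi-\chi)\,dq
=-\int_b^1\Gamma''(\tilde\chi-\chi)\,dq
=\int_{(b,1)}\Gamma\,d(-\tilde\chi')\geqslant0 .
\]
We have integrated by parts twice and used $\Gamma=0$ on $S$. There are no
boundary terms at the contact $b$. There are none at $1$ either: for $T>0$
the two profiles agree near $1$, and for $T=0$ we have
$\Gamma=O((1-q)^2)$ while $(1-q)\tilde\chi'$ is bounded.
\end{proof}

For a smooth decreasing function $g(t)$ we define its \emph{exponent}
\[
n_g=1+2t\,g''/g' .
\]
If $-g(M^2)$ is regarded as a constrained free energy, with field
$h=-2Mg'(M^2)$, then $n_g=d\ln h/d\ln M$.

\begin{lemma}\label{lem:diff}
The function $e$ is concave on $[0,1)$, continuous at $0$, and
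differentiable on $(0,1)$ with $e'(t)=-1/(2\chi_0)$. If $\lambda=0$ at $t$,
there is a smooth function $L$, with $L'(t)=e'(t)$ and $n_L(t)=\nu(a)$,
such that $e(t')-e(t)\geqslant L(t')-L(t)$ for $0<t'\leqslant t$.
\end{lemma}

\begin{proof}
For a profile on $[0,1]$ we have
${\cal P}_0(\chi)-t/(2\chi(0))\geqslant{\cal P}_t(\chi)$, because $\chi$ is
non-increasing, with equality if $\chi$ is constant on $[0,t]$. So $e$ is a
minimum of decreasing affine functions of $t$. It is therefore concave and
decreasing, has supergradient $-1/(2\chi_0)$ at $t$, and is continuous at
$0$.

To prove differentiability it suffices, by Lemma~\ref{lem:cut} with $b=a$,
to bound $E(\cdot,a)$ from below by a function which touches it at $t$
with this slope. By (\ref{first}) we have $t\geqslant t_*(a)$, strictly if
$\lambda>0$. The square root in (\ref{RS}) thus serves on the right of
$t$, and also on the left if $\lambda>0$.

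If $\lambda=0$ and $t'\leqslant t$, define $a'\leqslant a$ by
$t_*(a')=t'$. Using $\xi''\chi+1/\chi\geqslant2\sqrt{\xi''}$ on $[a',a]$
gives
\[
E(t',a)\geqslant L(t'):=\frac{\xi'(a')}{\sqrt{\xi''(a')}}+\int_{a'}^a\sqrt{\xi''}\,dq ,
\]
with equality at $t'=t$. Differentiation gives
$L'(t')=-\half\sqrt{\xi''(a')}$ and $n_L(t')=\nu(a')$.
\end{proof}

It follows that $f_0'(M)=M/\chi_0$. At a ferromagnet we therefore have
\begin{equation}
J_0M^r=t/\chi_0 .
\label{stat}
\end{equation}

\section{The one-step branch}

Lemma~\ref{lem:cut} lets us discard everything beyond the first gap in the
set of contacts. We now study what is left.

\subsection{Equations of the branch}

Fix $b\leqslant1$. For $0<a<b$ let $\psi$ minimize
$\int_a^b(\xi''\psi+1/\psi)\,dq$ among positive affine functions on
$[a,b]$. This is a strictly convex problem in two variables which diverges
at the boundary of its domain. So $\psi$ is unique, depends smoothly on
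$a$, and is characterized by
\begin{equation}
\int_a^b(\xi''-\psi^{-2})\,u\,dq=0\qquad\text{for all affine }u .
\label{mom}
\end{equation}
Hence $\xi''-\psi^{-2}$ changes sign at least twice in $(a,b)$. As $\xi''$
is strictly increasing, $\psi$ has a negative slope, $-m$ say. Put
$\chi_0=\psi(a)$, define $t$ and $\lambda$ by the equalities in
(\ref{first}), and set
\[
Y=\frac{\chi_0}{\psi(b)}>1,\qquad P=\frac{am}{\chi_0}\,,\qquad
y=\frac{1-\lambda}{\nu(a)}\,,\qquad\text{so that}\quad t=a(1-y).
\]
We consider only those $a$ for which $\lambda>0$; then $0<y<1$.

It is convenient to use the variable $w=\chi_0/\psi(q)\in[1,Y]$, for which
$dq=\psi^2dw/(m\chi_0)$. A function $u$ is affine in $q$ exactly when
$u/\psi$ is affine in $w$. Let
\[
k=\min_c\int_1^Y\big(1-c(w-1)\big)^2\,\frac{dw}w\,,
\]
let $c$ be the minimizer, and put $\ell=c(Y-1)-1$. Then
\begin{equation}
\ell\geqslant\half,\qquad\frac{dk}{d\ln Y}=\ell^2,\qquad
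\tfrac14\ln Y\leqslant k\leqslant\tfrac14(Y-1).
\label{k}
\end{equation}
For $1/c$ is the mean of $w-1$ under a density proportional to $(w-1)/w$,
and this is at most its mean $\frac23(Y-1)$ under a density proportional
to $w-1$. The second statement is the derivative of a minimum, and the
lower bound on $k$ follows from the first two. The upper bound follows
from $1/w\leqslant1$.

Write $D=a\,d/da$, and let $\tau=\lambda/(2k)$ and $\theta=2P(1+\tau)$.
Differentiating (\ref{mom}) gives
\[
\int_1^Y\frac{D\psi}\psi\,\frac u\psi\,\frac{dw}w=-\frac{P\lambda}2\,\frac{u(a)}{\psi(a)}\,.
\]
The function $(1-c(w-1))/k$ represents evaluation at $w=1$ on affine
functions, with respect to the measure $dw/w$. Therefore, at fixed $q$,
\begin{equation}
D\psi=-P\tau\,\psi\,\big(1-c(w-1)\big)=-P\tau\big((1+c)\psi-c\chi_0\big).
\label{Dpsi}
\end{equation}
From this we read off
\begin{equation}
\begin{aligned}
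D\ln\chi_0&=-\theta/2, & D\ln Y&=-P(1+\tau+\tau\ell),\\
D\ln P&=1+P-Pc\tau,\qquad & Dt&=a(\lambda+\theta y)>0 .
\end{aligned}
\label{flow}
\end{equation}
So $t$ is a local parameter along the branch. The \emph{one-step profile},
equal to $\chi_0$ on $[t,a]$ and to $\psi$ on $[a,b]$, gives the upper
bound
\[
E(t,b)\leqslant g(t):=\xi'(a)\chi_0+\half\int_a^b(\xi''\psi+1/\psi)\,dq .
\]
By the minimality of $\psi$ and by (\ref{flow}),
\begin{equation}
g'(t)=-\frac1{2\chi_0}\,,\qquad n_g=\frac{\lambda+\theta}{\lambda+\theta y}\,.
\label{ng}
\end{equation}

\begin{lemma}\label{lem:alt}
Let $t>0$ be glassy, and let $a$, $\lambda$ belong to the minimizer for
$e(t)$. Then one of the following holds.
\begin{itemize}
\item[(i)] $\lambda=0$, $a<1$, and the model is not pure.
\item[(ii)] $\lambda>0$, there is a first contact $b>a$, and on $[t,b]$ the
minimizer is the one-step profile. Moreover $E(t',b)=g(t')$ for all
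$t'\leqslant t$ close to $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\lambda=0$ and the model is pure. Then $\chi-\xi''^{-1/2}$ is
strictly concave on $[a,1]$ and vanishes at $a$. It cannot be positive just
to the right of $a$, since $\Gamma$ would then be negative there. So it is
negative on $(a,1]$, whence $\Gamma''>0$ there and $S=\{a\}$. This
contradicts glassiness, and gives (i).

If $\lambda>0$ then $a$ is an isolated zero of $\Gamma$. Since $S\neq\{a\}$
there is a next zero $b$, which is a contact. The minimizer is affine on
$[a,b]$, and the contact conditions at $a$ and $b$ amount to (\ref{mom}).

Now take $a'<a$ close to $a$. Its one-step profile has a function
$\tilde\Gamma$ with contacts at $a'$ and $b$, and we need only check that
$\tilde\Gamma\geqslant0$. Fix a small $\delta>0$. On $[t',a+\delta]$ we
have $\tilde\Gamma''>0$, because $\lambda>0$. On $[a+\delta,b-\delta]$ we
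have $\tilde\Gamma>0$ by continuity. On $[b-\delta,b]$, equation
(\ref{Dpsi}) and $\ell>0$ show that lowering $a$ lowers $\psi$. Thus
$\tilde\Gamma''\geqslant\Gamma''$ there, and so
$\tilde\Gamma\geqslant\Gamma\geqslant0$.
\end{proof}

\subsection{Monotonicity of the exponent}

We first need to know that the replicon is not too large.

\begin{lemma}\label{lem:lam}
The ratio $\hat\lambda=\lambda/\big((Y-1)\ln Y\big)$ satisfies
\[
\hat\lambda\leqslant\frac89\qquad\text{and}\qquad
\hat\lambda\leqslant\frac13+\frac1{4P}+\frac1{32P^2}\,.
\]
\end{lemma}

\begin{proof}
Let $\Pi(q)=(q-a)(b-q)^2/(b-a)^2$ and $U(w)=(w-1)(Y-w)^2/\big(w(Y-1)^2\big)$.
The function $\Pi''$ is affine, so two integrations by parts and
(\ref{mom}) give
\[
\lambda=\chi_0^2\int_a^b\Pi\,(\psi^{-2}-\xi'')''\,dq
\leqslant6\chi_0^2m^2\int_a^b\frac{\Pi}{\psi^4}\,dq=6\int_1^YU\,dw .
\]
The first bound follows from $wU\leqslant\frac4{27}(Y-1)$.

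For the second, regard $F=\xi''\psi^2$ as a function of $w$, and write
$\langle G\rangle=\int_1^YG\,dw/w$. Then $F(1)=1-\lambda$, and (\ref{mom})
says that $\langle(F-1)v\rangle=0$ for every $v$ affine in $w$. Let
${\cal L}=w^2\partial_w^2+2w\partial_w-2$ and $X=\psi/m$. Since
$w\partial_w=X\partial_q$, we find
\[
{\cal L}F=\psi^2\big(X^2\xi''''-4X\xi'''\big).
\]
A monomial $q^j$ of $\xi''$ is thereby multiplied by
\[
j(j-1)z^2-4jz=\big((j-\half)z-2\big)^2-4-2z-\tfrac14z^2,\qquad
z=X/q\leqslant1/P .
\]
Hence ${\cal L}F\geqslant-\kappa F$, with $\kappa=4+2/P+1/(4P^2)$. Now
$U(1)=U(Y)=U'(Y)=0$, $U'(1)=1$, and $w^2U''-2U$ is affine. Integration by
parts therefore gives $\langle U{\cal L}(F-1)\rangle=-\lambda$, so that
\begin{equation}
\lambda\leqslant\kappa\langle UF\rangle-2\langle U\rangle .
\label{lamU}
\end{equation}
Take $v=(Y-w)/(\sqrt Y+1)^2$, and write $w=\sqrt Ye^\sigma$ with
$|\sigma|\leqslant\sigma_0=\half\ln Y$. Then
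\[
1\geqslant\frac Uv=\frac{\cosh\sigma_0-\cosh\sigma}{\cosh\sigma_0-1}
\geqslant1-\frac{\sigma^2}{\sigma_0^2}\,.
\]
The upper bound gives
$\langle UF\rangle\leqslant\langle vF\rangle=\langle v\rangle$. The even
part of $v$ decreases with $|\sigma|$, so the lower bound and Chebyshev's
integral inequality give $\langle U\rangle\geqslant\frac23\langle v\rangle$.
Finally $Y-1\geqslant\sqrt Y\ln Y$ implies
\[
\langle v\rangle=\frac{Y\ln Y-(Y-1)}{(\sqrt Y+1)^2}
\leqslant\frac{\sqrt Y}{(\sqrt Y+1)^3}\,(Y-1)\ln Y\leqslant\frac18(Y-1)\ln Y .
\]
Inserting these in (\ref{lamU}) yields
$\hat\lambda\leqslant(\kappa-\frac43)/8$, which is the second bound.
\end{proof}

The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:mono}
Wherever $\lambda>0$, the exponent $n_g$ is strictly increasing in $a$, and
$n_g<\nu(b)$.
\end{lemma}

\begin{proof}
Let $s=1-1/n_g=(1-y)\theta/(\lambda+\theta)$, and put
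\[
C=\lambda+\theta,\qquad W=\nu(a)-1+\lambda,\qquad Z=W-C .
\]
By (\ref{flow}) and $y=\chi_0^2\xi'(a)/a$ we have $D\ln y=Z$. Also
$y/(1-y)=(1-\lambda)/W$. Since $1-\lambda=y\nu(a)$ and $\nu$ is
non-decreasing, $-D\lambda\geqslant(1-\lambda)Z$. Using
$\theta/\lambda=P(2/\lambda+1/k)$, we obtain
\begin{equation}
C\,D\ln s=\Big[-\frac{C(1-\lambda)Z}W-\frac{D\lambda}{1+\tau}\Big]
-\frac{\lambda\tau}{1+\tau}\,D\ln k+\lambda\,D\ln P .
\label{Ds}
\end{equation}
Let $\varepsilon=\big(1-(1+\tau)^{-1/2}\big)^2$, so that $\varepsilon<1$ and
$(1+\tau)\varepsilon\leqslant\tau^2/4$. By the inequality of the arithmetic
and geometric means, the bracket in (\ref{Ds}) is at least
\[
(1-\lambda)\Big(\frac W{1+\tau}+\frac{C^2}W-C-\frac C{1+\tau}\Big)
\geqslant-(1-\lambda)C\varepsilon
\geqslant-\lambda\varepsilon-\half(1-\lambda)P\tau^2 .
\]
By (\ref{k}) and (\ref{flow}), the second term of (\ref{Ds}) is at least
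$\lambda\tau P\ell^2/k=2P\tau^2\ell^2$. The third is given by
(\ref{flow}). Adding them,
\[
\frac C\lambda\,D\ln s\geqslant1+P-\varepsilon+\half P\tau^2
-P\tau\Big(c-\frac{4\ell^2-1}{4k}\Big).
\]
By (\ref{k}) the last parenthesis is at most
$(2+\ell-4\ell^2)/(Y-1)\leqslant\frac32/(Y-1)$, and
$\tau\leqslant2\lambda/\ln Y$. As $\tau^2\geqslant4\varepsilon$, we arrive at
\[
\frac C\lambda\,D\ln s\geqslant1+P+(2P-1)\varepsilon-3P\hat\lambda .
\]
If $P\leqslant\half$, then $\varepsilon<1$ and the first bound of
Lemma~\ref{lem:lam} show that this is at least $P/3$. If $P\geqslant\half$,
the second bound shows that it is at least
$\frac14-\frac3{32P}\geqslant\frac1{16}$. So $s$, and with it $n_g$, is
strictly increasing.

Now raise $a$ until either $\lambda$ first vanishes or $a$ reaches $b$. In
the second case also $\lambda\to0$. Indeed $\psi=\xi''^{-1/2}$ at two points
of $(a,b)$, so $m$ stays bounded and $\chi_0\to\xi''(b)^{-1/2}$. Along the
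way $n_g$ increases strictly, while (\ref{ng}) gives
$n_g\leqslant1/y\leqslant\nu(b)/(1-\lambda)$. Its initial value was
therefore below $\nu(b)$.
\end{proof}

\section{Results and interpretation}

We first compare the two thresholds. Let
$\hat E(b)=E(0,b)/\sqrt{b\,\xi'(b)}$. Rescaling and integrating by parts,
\[
2\hat E(b)=\min_\chi\Big[\chi(1)+\int_0^1\frac{\xi'(bu)}{\xi'(b)}\,|\chi'(u)|\,du+\int_0^1\frac{du}{\chi(u)}\Big].
\]
As $\nu$ is non-decreasing, the ratio $\xi'(bu)/\xi'(b)$ is non-increasing
in $b$ and is at least $u^{\nu(b)}$. Replacing it by $u^\nu$, with
$\nu=\nu(b)$, turns the bracket into $\int_0^1(\nu u^{\nu-1}\chi+1/\chi)\,du$.
This exceeds $2\int_0^1\sqrt{\nu u^{\nu-1}}\,du$, strictly because $\chi$ is
bounded. Thus
\begin{equation}
\hat E(b)\geqslant\hat E(1),\qquad\hat E(b)>\frac{2\sqrt{\nu(b)}}{1+\nu(b)}\,.
\label{Ehat}
\end{equation}
Also $\hat E(1)<1$, by (\ref{RS}). Since
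$\rt=(\nu_1-1)/(\hat E(1)\sqrt{\nu_1}-1)$, it follows that
\[
2<1+\sqrt{\nu_1}<\rt<1+\nu_1=\rs .
\]

\subsection{Locally stable ferromagnets}

\begin{theorem}\label{thm:sp}
If $r\geqslant\rs$, there is no glassy ferromagnet for any $T\geqslant0$ and
$J_0>0$. If $r<\rs$, there is a $J_0>0$ for which a glassy ferromagnet
exists at all sufficiently low temperatures.
\end{theorem}

\begin{proof}
Let $M$ be a glassy ferromagnet. In case (i) of Lemma~\ref{lem:alt} take
$G=L$, whose exponent at $t$ is $\nu(a)<\nu_1$. In case (ii) take $G=g$,
whose exponent is below $\nu(b)\leqslant\nu_1$ by Lemma~\ref{lem:mono}. By
Lemmas~\ref{lem:cut}--\ref{lem:alt}, for $M'\leqslant M$ close to $M$,
\[
f(M')-f(M)\leqslant\tilde f(M')-\tilde f(M),\qquad
\tilde f(M'):=-G(M'^2)-J_0M'^r/r .
\]
By (\ref{stat}) we have $\tilde f'(M)=0$ and
$\tilde f''(M)=(n_G+1-r)/\chi_0$. If $r\geqslant1+\nu_1$ this is negative,
so $M$ is not a local minimum.

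Conversely, let $r<\rs$ and take first $T=0$. By (\ref{RS}),
$f_0(M)\geqslant-\sqrt{(1-M^2)\xi'(1)}$, with equality exactly for
$M\geqslant\Mc$, where $\Mc^2=t_*(1)=1-1/\nu_1$. The derivative $h(M)$ of
this lower bound has $d\ln h/d\ln M=1/(1-M^2)$, which equals $\nu_1>r-1$ at
$\Mc$. So $h(M)/M^{r-1}$ is strictly increasing on $[M_1,1)$ for some
$M_1<\Mc$.

At $J_0=J_{\mathrm c}:=h(\Mc)/\Mc^{r-1}$ we therefore have $f(M_1)>f(\Mc)$.
Fix $J_0$ slightly below $J_{\mathrm c}$. Then this inequality persists,
and $f'>0$ on $[\Mc,1)$. Hence there are $\eta>0$ and
$M_2\in[M_1+\eta,\Mc-\eta]$ such that $f(M_2)$ is smaller than the infimum
of $f$ over $[M_1,M_1+\eta]\cup[\Mc-\eta,1)$. The same is true for small
$T>0$, since $f$ is then no smaller than at $T=0$ and $f(M_2)$ converges.
The minimum of $f$ over $[M_1,1)$ is thus attained inside
$[M_1+\eta,\Mc-\eta]$.

This whole interval is glassy at $T=0$, by (\ref{RS}), and also for small
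$T>0$. For if $S=\{a\}$ then $\chi_0=(1-a)/T$, and (\ref{first}) gives
$(1-a)^2\xi''(a)\leqslant T^2$ and $M^2\geqslant t_*(a)$. As $a>\eta^2$, the
first inequality forces $a\to1$ uniformly as $T\to0$. The second then
contradicts $M\leqslant\Mc-\eta$.
\end{proof}

\subsection{Thermodynamic ferromagnets}

\begin{theorem}\label{thm:th}
If $r\geqslant\rt$ then, for all $T\geqslant0$ and $J_0>0$, every glassy
ferromagnet $M$ has $f(M)>f(0)$, and so none is thermodynamic. If $r<\rt$,
there is a $J_0>0$ such that at all sufficiently low temperatures every
global minimum of $f$ is a glassy ferromagnet.
\end{theorem}

\begin{proof}
Let $\chi_0(t,b)$ belong to the minimizer for $E(t,b)$, and define
\[
\Delta(t,b)=E(0,b)-E(t,b)-\frac t{r\chi_0(t,b)}\,,\qquad
\Omega=\{(t,b):0<t<t_*(b),\ b\leqslant1\}.
\]
On the boundary $t=t_*(b)$, equation (\ref{RS}) gives
\begin{equation}
\frac{\Delta(t_*(b),b)}{\sqrt{b\,\xi'(b)}}=\hat E(b)-R(\nu(b)),\qquad
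R(\nu)=\frac{\nu+r-1}{r\sqrt\nu}\,.
\label{bdry}
\end{equation}
At $b=1$ this is negative exactly when $r<\rt$. In that case
$f(0)>f(\Mc)$ at $T=0$ and $J_0=J_{\mathrm c}$, by (\ref{stat}). Since
$\rt<\rs$, the construction in Theorem~\ref{thm:sp} then applies with $M_1$
replaced by $0$, which proves the second assertion.

Now let $r\geqslant\rt$. If $M$ is a glassy ferromagnet, take $b=\max S$.
The minimizer is not constant on $[t,b]$, so $(t,b)\in\Omega$. By
Lemma~\ref{lem:cut} and (\ref{stat}),
\[
f(M)-f(0)=e(0)-e(t)-\frac t{r\chi_0}\geqslant\Delta(t,b).
\]
It remains to show that $\Delta>0$ on $\Omega$, which we do by a minimum
principle.

\emph{The boundary.} We claim that (\ref{bdry}) is non-negative, and is
positive if $b<1$ and the model is not pure. If $\nu(b)\leqslant r-1$ then
$R(\nu(b))\leqslant2\sqrt{\nu(b)}/(1+\nu(b))<\hat E(b)$, by (\ref{Ehat}).
Otherwise we use the fact that $R$ is strictly increasing on
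$[r-1,\infty)$. This gives
\[
R(\nu(b))\leqslant R(\nu_1)\leqslant\hat E(1)\leqslant\hat E(b),
\]
with the first inequality strict when $\nu(b)<\nu_1$.

\emph{Existence of a minimum.} After $[t,b]$ is rescaled to $[0,1]$,
$E(t,b)$ is a monotone functional of $u\mapsto(b-t)\xi'(t+(b-t)u)$,
homogeneous of degree $\half$. So $E(t,b)$ is continuous for $t>0$, and
$E(0,b)$ is continuous in $b$. By Lemma~\ref{lem:diff},
$\chi_0=-1/(2\partial_tE)$ is continuous as well, and concavity gives
$|\Delta|\leqslant t/\chi_0\leqslant t\sqrt{\xi''(1)}$ on $\Omega$. Thus
$\Delta\to0$ uniformly as $t\to0$.

Suppose that $\Delta\leqslant0$ somewhere in $\Omega$. In view of its
boundary values, $\Delta$ then attains its infimum over $\Omega$ at some
$(t,b')\in\Omega$. By Lemma~\ref{lem:cut}, every contact $b$ of the
minimizer for $E(t,b')$ has $\Delta(t,b)\leqslant\Delta(t,b')\leqslant0$.
Apply Lemma~\ref{lem:alt} to this minimizer. Case (i) is impossible, since
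there $t=t_*(a)$ and $\Delta(t,a)>0$. So case (ii) holds, and
$(t,b)\in\Omega$ is also a minimum of $\Delta$.

\emph{No minimum on the one-step branch.} Keep this $b$ fixed and write
$E(t')=E(t',b)$. The function $K=E-(2/r)t'E'$, which equals
$E(0)-\Delta$, has a local maximum at $t$, of value $K_0$ say. Near $t$,
therefore,
\[
\frac d{dt'}\,\frac{E-K_0}{t'^{r/2}}=\frac r2\,\frac{K_0-K}{t'^{r/2+1}}\geqslant0 .
\]
We know that $g=E$ at and to the left of $t$, and $g\geqslant E$ to the
right. Hence $Q=(g-K_0)/t'^{r/2}$ satisfies
\begin{equation}
Q(t')\leqslant Q(t)\quad(t'<t),\qquad Q(t')\geqslant Q(t)\quad(t'>t).
\label{Q}
\end{equation}
On the other hand $Q'$ has the sign of $K_0-K_g$, where $K_g=g-(2/r)t'g'$
satisfies
\[
K_g(t)=K_0,\qquad K_g'=\frac{n_g+1-r}{2r\chi_0}\,.
\]
If $n_g(t)<r-1$, then $K_g>K_0$ just to the left of $t$. If
$n_g(t)\geqslant r-1$, then $K_g>K_0$ just to the right, because $n_g$ is
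strictly increasing (Lemma~\ref{lem:mono}). In either case $Q$ is strictly
decreasing on one side of $t$, which contradicts (\ref{Q}).
\end{proof}

\subsection{Examples}

For the pure model $\rs=p$, so Theorem~\ref{thm:sp} proves the rule of
\cite{gs} as a statement about local stability. The thermodynamic
threshold is different. By \cite[Proposition~3]{chensen},
\[
\rt=\frac{p-2}{\sqrt{(p-1)Y}\,\dfrac{\ln Y}{Y-1}-1}\,,\qquad\text{where $Y>1$ solves}\quad
\frac{Y\ln Y-Y+1}{(Y-1)^2}=\frac1p\,.
\]
Numerical evaluation gives
\[
\begin{array}{c|ccccccc}
p&3&4&5&6&7&8&10\\\hline
\rt&2.83&3.61&4.36&5.08&5.78&6.46&7.80
\end{array}
\]
For $p\leqslant6$ every integer $r<p$ lies below $\rt$, so the distinction
does not show in the phase diagrams of \cite{gs}, which have $p=4$. It
first appears at $(p,r)=(7,6)$, where a glassy ferromagnet exists but is
metastable at every temperature and coupling at which it occurs. As
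$p\to\infty$ we have $Y\sim p\ln p$, and so $\rt\sim p/\sqrt{\ln p}$. The
condition $r<\rt$ is the zero temperature comparison made numerically in
\cite[Figure~5]{ros}; Theorem~\ref{thm:th} shows that it decides the
matter for the whole phase diagram.

For a mixture it is not the largest order present that counts, but the
mean order $\rs=\sum_pp^2J_p^2/\sum_ppJ_p^2$. For instance, let
$\xi=q^2/2+\gamma q^p/p$ with $p\geqslant4$ and
$0<\gamma\leqslant1/(p-3)$. Then $\rs\leqslant3$, so no ferromagnet is
glassy for any $r\geqslant3$, although the constrained system is glassy at
small $M$ and low $T$.

Finally, the case $r=p$ is the one which arises in inference. Its analogue
for a mixture has a ferromagnetic term matched to the disorder, as in the
spiked matrix-tensor model \cite{sarao}.

\begin{corollary}
Replace $M^r/r$ in (\ref{ham}) by $\xi(M)$. Then a glassy ferromagnet
exists for some $T$ and $J_0$ if and only if the model is not pure.
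\end{corollary}

\begin{proof}
The pure case is Theorem~\ref{thm:sp} with $r=p$. Otherwise
$1/(1-M^2)\geqslant\nu_1>\nu(M)$ on $[\Mc,1)$, so $h(M)/\xi'(M)$ is
strictly increasing on $[M_1,1)$ for some $M_1<\Mc$. This is the only
property of the ferromagnetic term, beyond smoothness and monotonicity,
used in the construction of Theorem~\ref{thm:sp}.
\end{proof}

\section{Conclusions}

We have found the exact range of $r$ in which a spherical spin glass, with
any finite mixture of interactions containing some $p\geqslant3$, can have
a glassy ferromagnet. Local stability requires $r<\rs$ and thermodynamic
stability requires $r<\rt$; both conditions are sufficient at low
temperature and suitable coupling, and $\rt$ is always strictly smaller
than $\rs$. The order parameter did not have to be computed. Cutting it at
a contact removes both the temperature and the later steps of symmetry
breaking, and on the remaining one-step branch the exponent
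$d\ln h/d\ln M$ is monotonic. The suppression of glassiness found in
\cite{gs} at $r=p$ is a borderline case: with matched interactions, any
admixture of a second order brings back a locally stable glassy
ferromagnet. Our results concern the statics only, and we have not
determined the corresponding threshold for aging.

\end{document}
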